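\documentclass[12pt,a4paper,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{xpl}[thm]{Example}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Wr}{Wr}

\title{Johansson's identity for arbitrary potentials and a representation for non-colliding squared Bessel processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Johansson's identity between the largest eigenvalue of the Laguerre Unitary Ensemble and a last-passage time is not tied to the Laguerre weight. For $\beta=1,2,4$ and any positive continuous weight with finite moments on an interval, the largest eigenvalue of the invariant ensemble has exactly the law of a passage time in a corner growth model whose rates are explicit functions of the site and of time. A nonlinear RSK correspondence produces the other eigenvalues from the same exponential variables. Its counterpart for processes is a deterministic path-transformation which turns $N$ independent Brownian motions into $N$ non-colliding squared Bessel processes of any dimension at least $2$. This gives the representation of the Laguerre eigenvalue process asked for by Doumerc.
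\end{abstract}

\section{Introduction}

Let $w$ be a positive continuous function on an open interval $(\alpha,\om)$, bounded or not, all of whose moments are finite. Write $\Delta(x)=\prod_{i<j}(x_i-x_j)$. For $\beta\in\{1,2,4\}$, the invariant ensemble with weight $w$ is the probability density proportional to
\begin{equation}\label{ens}
\Delta(x)^\beta\prod_{i=1}^N w(x_i),\qquad \om>x_1>\dots>x_N>\alpha .
\end{equation}
It describes the eigenvalues of a real symmetric, Hermitian or quaternionic random matrix whose law is invariant under conjugation. For $\beta=2$, the weight $e^{-x^2/2}$ on $\dR$ gives the Gaussian Unitary Ensemble (GUE), and $x^{M-N}e^{-x}$ on $(0,\infty)$ gives the Laguerre Unitary Ensemble (LUE). Let $H(M,N)$ be the last-passage time across an $M\times N$ rectangle carrying independent standard exponential variables. Johansson \cite{Joh} observed that
\begin{equation}\label{joh}
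H(M,N)\overset{d}{=}\text{the largest eigenvalue of LUE}.
\end{equation}

Doumerc \cite{Dou} wrote down the version of \eqref{joh} for all the eigenvalues. By letting $M\to\infty$ he recovered the Brownian formula of \cite{Bar,GTW} for GUE. He compared the outcome with the transformation of O'Connell and Yor \cite{OY}, which makes independent Brownian motions into non-colliding ones; the link between that transformation and the Robinson-Schensted-Knuth (RSK) correspondence is now well understood \cite{OC,BBO}. His discussion ends with two related requests. One is for an explanation of \eqref{joh} going beyond the comparison of two computed densities. The other is for a representation of non-colliding squared Bessel processes. We address both.

First, we prove that an identity like \eqref{joh} holds for \emph{every} ensemble \eqref{ens}. Here is the statement for $\beta=2$. For $p,q\ge1$ and $\alpha<t<\om$, set
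\begin{equation}\label{rates}
h_{pq}(t)=\min_P\int_t^\om P(x)^2(x-t)^{|p-q|}w(x)\,dx,\qquad r_{pq}(t)=-\frac{h_{pq}'(t)}{h_{pq}(t)},
\end{equation}
the minimum being over monic polynomials of degree $\min(p,q)-1$. Starting at time $\alpha$, fill an $N\times N$ square from the corner $(N,N)$. The cell $(p,q)$ is filled at rate $r_{pq}(t)$ once each of $(p+1,q)$ and $(p,q+1)$ is filled or lies outside the square. This is a totally asymmetric exclusion process with rates depending on the jump and on time. Then
\begin{equation}\label{main}
\text{the time at which $(1,1)$ is filled}\overset{d}{=}x_1 .
\end{equation}
The rates do not depend on $N$. They also serve for all rectangles and all starting times, and this determines them. If $w=e^{-V}$ on a half-line or on $\dR$, with $V'w$ continuous and having finite moments, each rate is an average of $V'$. What is special about the Laguerre case is thus only that the rates are constant. In particular the largest eigenvalue of GUE is the passage time of a lattice model, with no limit taken. For $\beta=1,4$ the square is replaced by a triangle. In all three cases, the whole spectrum is read from a bijection which deforms RSK.

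Next, we construct a deterministic and non-anticipating transformation of $N$ independent Brownian motions whose output is the system of $N$ non-colliding squared Bessel processes of dimension $2(M-N+1)$ started from $0$, for any real $M\ge N$. For integer $M$ this is, up to normalisation, the eigenvalue process of the Laguerre process \cite{KO}. Like RSK, the transformation can be inverted once a terminal Gelfand-Tsetlin pattern is recorded. It extends to every chain of non-exploding one-dimensional diffusions related by Darboux transformations.

To our knowledge, the previous identities of type \eqref{joh} concern the classical weights and their deformations by finitely many parameters: rates $a_p+b_q$ \cite{BP,DW,BO} and symmetrised versions \cite{BR,FR}. For squared Bessel processes, Assiotis, O'Connell and Warren \cite{AOW} and Sun \cite{Sun} built analogues of Warren's process \cite{War}. These use $N(N+1)/2$ Brownian motions, and only the extreme eigenvalues are functions of $N$ of them.

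The two correspondences are stated in Section \ref{sec2}, and their proofs are deferred to Section \ref{sec4}. Section \ref{sec3} derives the representations of eigenvalues.

\section{The two correspondences}\label{sec2}

We begin with the discrete one. Fix an interval $J=(s,\om)$ with $-\infty\le s<\om\le\infty$. Cells $u=(p,q)$ are ordered coordinatewise, and $D$ denotes one of the following coloured diagrams.
\begin{itemize}
\item[-] The rectangle $\{1,\dots,M\}\times\{1,\dots,N\}$. The colour of $(p,q)$ is $c(p,q)=p-q$. Two colours are adjacent, written $c\sim c'$, if they differ by $1$.
\item[-] The triangle $\{(p,q):1\le q\le p\le n\}$, coloured in the same way, except that the cells $(p,p)$ with $p$ even receive an extra colour $0'$, adjacent to $1$ only.
\end{itemize}
In both cases, cells with equal or adjacent colours are comparable. The largest cell, $(M,N)$ or $(n,n)$, is called $u_*$.

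An \emph{array} is a family $(z_u)$ of points of $J$ which decreases strictly in both coordinates. Give each colour $c$ a positive continuous weight $w_c$ on $J$, and assume that
\begin{equation}\label{Z}
Z=\int_{\text{arrays on }D}\ \prod_{u\in D}w_{c(u)}(z_u)\,dz<\infty .
\end{equation}
Starting from $(1,1)$, define recursively the \emph{clock} of the cell $u$ by
\begin{equation}\label{clock}
W_u(t)=\int_t^\om w_{c(u)}(x)\prod_{\substack{v<u\\ c(v)\sim c(u)}}W_v(x)\prod_{\substack{v<u\\ c(v)=c(u)}}W_v(x)^{-2}\,dx .
\end{equation}
This formula involves neither $s$ nor the size of $D$. Given positive numbers $(E_u)_{u\in D}$, put
\[
F_u(t)=W_u^{-1}\big(e^{-E_u}W_u(t)\big).
\]
When $E_u$ is a standard exponential variable, $F_u(t)$ is distributed as the first point after $t$ of a Poisson process with intensity $-W_u'/W_u$. The corner growth model with these rates, started at time $s$, therefore fills $u=(p,q)$ at the time
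\begin{equation}\label{growth}
G_{pq}=F_{pq}\big(\max(G_{p+1,q},G_{p,q+1})\big),
\end{equation}
where $G=s$ outside $D$. Since the $F_u$ are increasing, this is a last-passage time in which sums have become compositions:
\begin{equation}\label{lpp}
G_{11}=\max\ F_{v_m}\circ\dots\circ F_{v_1}(s),
\end{equation}
the maximum being over the lattice paths $u_*=v_1>\dots>v_m=(1,1)$ in $D$.

We now build an array from $(E_u)$. For a cell $v$, let $z_v^-$ be the larger of the entries at $v+(1,0)$ and $v+(0,1)$, cells outside $D$ counting as $s$. Let $z_v^+$ be the smaller of the entries at $v-(1,0)$ and $v-(0,1)$, cells outside $D$ counting as $\om$. Insert the cells one at a time in decreasing lexicographic order. To insert $u$, set
\begin{equation}\label{new}
z_u=F_u(z_u^-),
\end{equation}
and, for every cell $v>u$ with the colour of $u$, replace $z_v$ by the number $\hat z_v$ such that
\begin{equation}\label{toggle}
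W_u(z_v)\,W_u(\hat z_v)=W_u(z_v^-)\,W_u(z_v^+).
\end{equation}

\begin{thm}\label{rsk}
Assume \eqref{Z}. Then:
\begin{itemize}
\item[(i)] the clocks are finite on $J$, and $Z=\prod_{u:\,c(u)=c(u_*)}W_u(s)$;
\item[(ii)] the algorithm is a bijection from $(0,\infty)^D$ onto the arrays on $D$, and it sends independent standard exponential variables to the array with density $Z^{-1}\prod_u w_{c(u)}(z_u)$;
\item[(iii)] the final array satisfies $z_u=G_u$ whenever $u$ is the smallest cell of its colour. In particular $z_{11}=G_{11}$.
\end{itemize}
\end{thm}

\begin{rem}\label{classical}
Take a rectangle, $J=(0,\infty)$, $w_0(x)=e^{-x}$ and $w_c=1$ for $c\ne0$. Then every clock is $e^{-t}$, so $F_u(t)=t+E_u$ and \eqref{toggle} reads $\hat z_v=z_v^-+z_v^+-z_v$. This is the usual RSK correspondence, described by local moves as in \cite{Pak,Hop}. In general, each insertion is a usual one performed in the coordinate $-\log W_u$.
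\end{rem}

We now pass to processes. Let $J$ be an open interval and $b\in C^1(J)$. Take continuous paths $x$ and $y$, with $x$ in $J$ and $y(0)=0$, and a starting point $\rho(0)\ge x(0)$ in $J$. The \emph{elementary step} with drift $b$ maps $(x,y)$ to the pair $(\rho,\tilde y)$ defined by
\begin{equation}\label{step}
\begin{aligned}
\rho(t)&=\rho(0)+y(t)+\int_0^tb(\rho(\tau))\,d\tau+L(t),\qquad \rho\ge x,\\
x(t)&=x(0)+\tilde y(t)+\int_0^tb(x(\tau))\,d\tau+L(t).
\end{aligned}
\end{equation}
Here $L$ is continuous and non-decreasing, starts from $0$, and increases only when $\rho=x$. The first line is an ordinary integral equation with reflection. Since the Skorokhod map is Lipschitz, it has a unique solution until $\rho$ leaves $J$. The second line defines $\tilde y$. For $b=0$ and zero initial values,
\[
\rho(t)=\sup_{\tau\le t}\big(x(\tau)+y(t)-y(\tau)\big),\qquad \tilde y=x+y-\rho,
\]
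which is the two-line transformation of \cite{OY}.

Given drifts $b_1,\dots,b_N$, paths $B_1,\dots,B_N$ and initial values, we define rows $\rho^n=(\rho^n_1,\dots,\rho^n_n)$ successively for $n=1,\dots,N$. Put $y_1=B_n$. For $k=1,\dots,n-1$, apply the elementary step with drift $b_n$, and finish with an equation without reflection:
\begin{equation}\label{insert}
(\rho^{n-1}_k,y_k)\longmapsto(\rho^n_k,y_{k+1}),\qquad
\rho^n_n(t)=\rho^n_n(0)+y_n(t)+\int_0^tb_n(\rho^n_n(\tau))\,d\tau .
\end{equation}

Set $v_b^\pm=(b^2\pm b')/2$. We call $b_1,\dots,b_N\in C^1(J)$ a \emph{Darboux chain} if no diffusion $dX=dB+b_n(X)\,dt$ leaves $J$ in finite time, and if there are constants $\kappa_n$ such that
\begin{equation}\label{chain}
v^-_{b_n}=v^+_{b_{n-1}}+\kappa_n,\qquad 2\le n\le N .
\end{equation}
Write $\xi\prec a$ when $a_1>\xi_1>a_2>\dots>\xi_{n-1}>a_n$. Let $U_n$ be a primitive of $b_n$. Define positive functions $\psi_n$ and Markov kernels $\Lambda_n$ by $\psi_1=e^{U_1}$ and
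\begin{gather*}
K_n(a,\xi)=\exp\Big(\sum_{k=1}^nU_n(a_k)-\sum_{k=1}^{n-1}U_n(\xi_k)\Big),\qquad
\psi_n(a)=\int_{\xi\prec a}K_n(a,\xi)\psi_{n-1}(\xi)\,d\xi,\\
\Lambda_n(a,d\xi)=\psi_n(a)^{-1}K_n(a,\xi)\psi_{n-1}(\xi)\II_{\xi\prec a}\,d\xi .
\end{gather*}
Fix $T>0$. Let $\sP_a$ be the law of Brownian motion in $\dR^n$ started from $a$, and $\theta_n=\sum_{j=2}^n(j-1)\kappa_j$. On paths which stay in $J^n$ and remain strictly ordered during $[0,T]$, set
\begin{equation}\label{Q}
\sQ^n_a(d\rho)=e^{\theta_nT}\,\frac{\psi_n(\rho(T))}{\psi_n(a)}\exp\Big(-\sum_{k=1}^n\int_0^Tv^+_{b_n}(\rho_k(\tau))\,d\tau\Big)\sP_a(d\rho).
\end{equation}
By Girsanov's theorem, this describes $n$ independent diffusions with drift $b_n$, killed when two of them meet, and Doob-transformed by the function $\psi_n(a)e^{-\sum_kU_n(a_k)}$.

\begin{thm}\label{proc}
Let $b_1,\dots,b_N$ be a Darboux chain and $B_1,\dots,B_N$ independent standard Brownian motions. Independently of them, let $\rho^N(0)$ have a density on the ordered $N$-tuples, and draw $\rho^{N-1}(0),\dots,\rho^1(0)$ successively with the kernels $\Lambda_N,\dots,\Lambda_2$. Then, almost surely, \eqref{insert} has a solution in $J$ for all times, and $\rho^n_k\ge\rho^{n-1}_k>\rho^n_{k+1}$. Moreover, for each $T>0$:
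\begin{itemize}
\item[(i)] given $\rho^N(0)=a$, the path $\rho^N$ on $[0,T]$ has law $\sQ^N_a$;
\item[(ii)] given this path, $\rho^{N-1}(T),\dots,\rho^1(T)$ are distributed according to $\Lambda_N,\dots,\Lambda_2$;
\item[(iii)] this path and these terminal values determine $B_1,\dots,B_N$ on $[0,T]$.
\end{itemize}
\end{thm}

Neither proof evaluates a determinant. In each, a single step preserves the form of a product measure, provided that the weights are modified. For Theorem \ref{rsk} this is a change of variables in one dimension. For Theorem \ref{proc} it is a time reversal.

Several ingredients come from elsewhere. Absorbing a local move into the weights is the principle of generalised domino shuffling \cite{Pro}, and shuffling has been linked to exclusion processes since \cite{JPS}. The modification of the weights in \eqref{clock} is the geometric Pitman transform of \cite{MY,BBO}. Lemma \ref{burke} below extends the Brownian Burke theorem \cite{HW}, which underlies \cite{OY}. Chains of conjugate diffusions and the kernels $\Lambda_n$ appear in \cite{AOW}. Pitman-type constructions for a single general diffusion can be found in \cite{ST,Mic}.

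\section{Consequences for invariant ensembles and the Laguerre process}\label{sec3}

\subsection{The largest eigenvalue}

Let $w$ be positive and continuous on $(\alpha,\om)$, with finite moments. The following statement contains \eqref{main}.

\begin{thm}\label{top}
The rates $r_{pq}$ in \eqref{rates} are positive and continuous. Let $M,N\ge1$ and $\alpha\le s<\om$, with $s$ finite if $M\ne N$. Run the corner growth model with these rates in the $M\times N$ rectangle from time $s$. Then $G_{11}$ has the law of $x_1$ under the density proportional to
\begin{equation}\label{rect}
\Delta(x)^2\prod_{i=1}^k(x_i-s)^{|M-N|}w(x_i),\qquad \om>x_1>\dots>x_k>s,\quad k=\min(M,N).
\end{equation}
If $M=N$, then $(G_{11},G_{21},\dots,G_{N1})$ has the joint law of the largest eigenvalues of the upper-left corners of sizes $N,N-1,\dots,1$ of the unitarily invariant matrix with spectrum \eqref{rect}.
\end{thm}

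\begin{proof}
Take $w_0=w$ and $w_c=1$ for $c\neq0$. By symmetry we may assume $M\ge N$. Fix the diagonal $x_i=z_{ii}$ of an array. The entries with $p<q$ form a Gelfand-Tsetlin pattern with top row $x$, and the volume of such patterns is proportional to $\Delta(x)$. The entries with $p>q$ form $M-N$ interlacing rows of length $N$, followed by a Gelfand-Tsetlin pattern. Since $\Delta(y)\prod_i(y_i-s)^a=\pm\det\big((y_i-s)^{a+j-1}\big)$, integrating row by row gives
\[
\int_{x_1>y_1>x_2>\dots>x_N>y_N>s}\Delta(y)\prod_i(y_i-s)^a\,dy=C\,\Delta(x)\prod_i(x_i-s)^{a+1}.
\]
Hence \eqref{Z} holds, and the diagonal of the array has density \eqref{rect}.

To identify the clocks, apply this computation to the $p\times q$ rectangle and the interval $(t,\om)$. The integral of \eqref{rect} is a Hankel determinant, which equals the product of the squared norms of the monic orthogonal polynomials. So the mass of the arrays is
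\[
C_{pq}\prod_{0\le i<\min(p,q)}h_{p-i,q-i}(t),
\]
where $C_{pq}$ does not depend on $t$. By Theorem \ref{rsk}(i), it is also $\prod_iW_{p-i,q-i}(t)$. By induction on $\min(p,q)$, $W_{pq}$ is a constant multiple of $h_{pq}$. Thus $r_{pq}=-W_{pq}'/W_{pq}$, which is positive and continuous by \eqref{clock}. Theorem \ref{rsk}(ii) and (iii) give the first claim.

For the second, recall that given the spectrum of a unitarily invariant matrix, the eigenvalues of its corners form a uniform Gelfand-Tsetlin pattern \cite{Bar}. The same is true of the entries $z_{pq}$ with $p\geq q$, and $z_{p1}=G_{p1}$.
\end{proof}

Suppose that $\om=\infty$ and $w=e^{-V}$, where $V$ is $C^1$ and $|V'|w$ has finite moments on each $(t,\infty)$. Write $h_{pq}(t)=\min_P\int_0^\infty P(y)^2y^{|p-q|}w(t+y)\,dy$. The minimiser is a $C^1$ function of $t$, and its variation does not contribute to the derivative. Therefore
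\begin{equation}\label{avg}
r_{pq}(t)=\int_t^\infty V'(x)\,\pi(x)^2(x-t)^{|p-q|}e^{-V(x)}\,dx,
\end{equation}
where $\pi$ is the orthonormal polynomial of degree $\min(p,q)-1$ for the weight $(x-t)^{|p-q|}e^{-V(x)}$ on $(t,\infty)$. So $r_{pq}(t)$ is the mean of $V'$ under a probability measure, and any bounds on $V'$ are bounds on all the rates.

\begin{xpl}
For $V(x)=x$ all the rates equal $1$, and Theorem \ref{top} is \eqref{joh}. For $V(x)=x^2/2$ and $s=-\infty$ we obtain GUE, and the rates \eqref{avg} are diagonal recurrence coefficients of the polynomials $\pi$. For $w(x)=(1-x)^\gamma$ on $(0,1)$, with $\gamma>-1$, scaling gives $r_{pq}(t)=(p+q+\gamma-1)/(1-t)$. After a logarithmic change of time this is ordinary last-passage percolation with rates $p+q+\gamma-1$, a known description of the Jacobi ensemble (see \cite{BO}).
\end{xpl}

\begin{rem}
No other positive continuous rates, non-integrable at $\om$, give the law \eqref{rect} of $G_{11}$ for all $M$, $N$ and $s$. To see this, fix $\theta\in(\alpha,\om)$. Let $f(s)$ be the probability that $G_{11}\le\theta$, and $\varphi(s)$ the same probability when the cell $(M,N)$ is already filled at time $s$. For $s<\theta$ we have $f<\varphi$, and conditioning on the first jump gives $f'=r_{MN}(f-\varphi)$. As $\varphi$ involves only the other cells, $r_{MN}$ is determined by induction on $M+N$.
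\end{rem}

Through Theorem \ref{top}, every limit theorem for the largest eigenvalue of a unitary ensemble becomes one for a growth model. This applies to Tracy-Widom universality \cite{DG}, and equally to the higher-order laws which arise for critical potentials \cite{CIK}. The theorem also says something about the classical model: on the far sides of the rectangle, conditioning the passage time to be small amounts exactly to a deterministic change of rates.

\begin{cor}
Let $\theta>0$. Conditionally on $H(M,N)<\theta$, the passage times $H(M+1-p,N)$ and $H(M,N+1-q)$, for $1\le p\le M$ and $1\le q\le N$, have the joint law of the times $G_{p1}$ and $G_{1q}$ in the unconditioned model started at time $0$, with the rates \eqref{rates} of the weight $e^{-x}$ on $(0,\theta)$.
\end{cor}

\begin{proof}
By Remark \ref{classical} and Theorem \ref{rsk}, these passage times are distributed as the entries $z_{p1}$ and $z_{1q}$ of the array with $w_0(x)=e^{-x}$ on $(0,\infty)$. Conditioning on $z_{11}<\theta$ replaces the interval by $(0,\theta)$. Now apply Theorem \ref{rsk} on $(0,\theta)$.
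\end{proof}

\subsection{The other eigenvalues and the other symmetry classes}

\begin{thm}\label{all}
Let $w$ be positive and continuous on $J=(\alpha,\om)$, with finite moments. Choose the diagram and the weights as follows, all unspecified weights being $1$:
\begin{itemize}
\item[-] for $\beta=1$, the triangle of size $N$, with $w_0=w_{0'}=w$;
\item[-] for $\beta=2$, the $N\times N$ square, with $w_0=w$;
\item[-] for $\beta=4$, the triangle of size $2N-1$, with $w_0=w$.
\end{itemize}
Apply the algorithm \eqref{new}--\eqref{toggle} to independent standard exponential variables. Then the $N$ entries in the cells with colour $0$ (with colour $0$ or $0'$ when $\beta=1$) have the density \eqref{ens}. The largest of them is the last-passage time \eqref{lpp}.
\end{thm}

\begin{proof}
By Theorem \ref{rsk}, it suffices to integrate out the other entries, which will also prove \eqref{Z}. The case $\beta=2$ was treated above. An array on a triangle is a Gelfand-Tsetlin pattern whose top row is the diagonal. Integrating out the other rows thus leaves the Vandermonde determinant of the diagonal, which settles $\beta=1$. For $\beta=4$, denote the diagonal by $x_1>y_1>x_2>\dots>y_{N-1}>x_N$. Its Vandermonde determinant is $\Delta(x)\Delta(y)\prod_{i,j}|x_i-y_j|$. The Dixon-Anderson integral \cite[Section 4.2]{For} gives
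\[
\int_{y\prec x}\Delta(y)\prod_{i,j}|x_i-y_j|\,dy=C\,\Delta(x)^3,
\]
so the total power of $\Delta(x)$ is $4$.
\end{proof}

This covers the Gaussian Orthogonal Ensemble and the real Wishart matrices of every shape. Using the weights of the other colours, we can also go beyond invariant ensembles. Below, $\Wr$ denotes the Wronskian.

\begin{prop}
Let $f_1,\dots,f_N,g_1,\dots,g_N\in C^{N-1}(J)$. Assume that $\Wr(f_1,\dots,f_k)$ and $\Wr(g_1,\dots,g_k)$ are positive for every $k\le N$, and that $\det(f_j(x_i))\det(g_j(x_i))$ is integrable. Then there are weights on the $N\times N$ square for which the diagonal of the array has a density proportional to this product. In particular, the largest point of this biorthogonal ensemble has the law of \eqref{lpp}.
\end{prop}

\begin{proof}
Put $f^0_j=f_j$ and $f^{c+1}_j=(f^c_{j+1}/f^c_1)'$. Since
\[
\Wr(f^1_1,\dots,f^1_k)=f_1^{-k-1}\Wr(f_1,\dots,f_{k+1}),
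\]
induction shows that all the $f^c_1$, $c<N$, are positive. Subtracting consecutive rows gives
\[
\det(f_j(x_i))=(-1)^{N-1}\prod_if_1(x_i)\int_{y\prec x}\det(f^1_j(y_i))\,dy .
\]
Iterate this, and do the same for $g$. The required weights are $w_0=f_1g_1$, and $w_c=f^c_1$, $w_{-c}=g^c_1$ for $c\ge1$.
\end{proof}

\subsection{The Laguerre process}

We recall the following from \cite{KO} (see also \cite{KT}). For $d\ge2$, the system of $N$ non-colliding squared Bessel processes of dimension $d$ is the Doob transform by the harmonic function $\Delta$ of $N$ independent ones, killed when two of them meet. It can be started from $0$. At times $t>0$ its coordinates are then positive and distinct, with density proportional to
\begin{equation}\label{entr}
\Delta(x)^2\prod_{i=1}^Nx_i^{d/2-1}e^{-x_i/2t}.
\end{equation}
Let $A(t)$ be an $N\times M$ matrix of independent complex Brownian motions with $\dE|A_{ij}(t)|^2=t$ and $M\ge N$. The eigenvalues of the Laguerre process $A(t)A(t)^*$, multiplied by $2$, form this system with $d=2(M-N+1)$.

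Now let $M\ge N$ be real, and take
\begin{equation}\label{bes}
J=(0,\infty),\qquad b_n(r)=\frac{M-n+1/2}{r}.
\end{equation}
This is the drift of the Bessel process of dimension $2(M-n+1)\ge2$, which does not reach $0$. Both $v^-_{b_n}$ and $v^+_{b_{n-1}}$ equal $\big((M-n+1)^2-1/4\big)/2r^2$. So we have a Darboux chain with $\kappa_n=0$. Writing $a^2=(a_1^2,\dots,a_n^2)$, induction gives
\[
\psi_n(a)=C\,\Delta(a^2)\prod_ka_k^{M-n+1/2},\qquad
\Lambda_n(a,d\xi)=C'\,\frac{\Delta(\xi^2)}{\Delta(a^2)}\,\II_{\xi\prec a}\prod_k\xi_k\,d\xi .
\]
In the squared variables, $\sQ^N$ is therefore the non-colliding system of dimension $2(M-N+1)$, and the kernels $\Lambda_n$ generate a uniform Gelfand-Tsetlin pattern.

For $\tau\le t$, let $\Phi^n_{\tau,t}(r)$ be the value at time $t$ of the solution of $dX=dB_n+b_n(X)\,dt$ started from $r$ at time $\tau$.

\begin{thm}\label{lag}
Let $M\ge N$ be real and $B_1,\dots,B_N$ independent standard Brownian motions. Consider the equations \eqref{insert} with the drifts \eqref{bes} and all initial values equal to $0$. Almost surely they have a unique solution such that each $\rho^n_k$ is positive on $(0,\infty)$ and $1/\rho^n_k$ is integrable near $0$. Moreover:
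\begin{itemize}
\item[(i)] $\big((\rho^N_k)^2\big)_{k\le N}$ is the system of $N$ non-colliding squared Bessel processes of dimension $2(M-N+1)$ started from $0$. For integer $M$, $\big((\rho^N_k)^2/2\big)_{k\le N}$ has the law of the eigenvalue process of $A(t)A(t)^*$.
\item[(ii)] For $T>0$, given $\rho^N$ on $[0,T]$, the numbers $\rho^n_k(T)^2$ form a uniform Gelfand-Tsetlin pattern with the given top row. The path and the pattern determine $B_1,\dots,B_N$ on $[0,T]$.
\item[(iii)] For all $t\ge0$,
\[
\rho^N_1(t)=\max_{0\le t_1\le\dots\le t_{N-1}\le t}\ \Phi^N_{t_{N-1},t}\circ\dots\circ\Phi^2_{t_1,t_2}\circ\Phi^1_{0,t_1}(0).
\]
\end{itemize}
\end{thm}

The only point left to treat is the singular starting point, and this is done in Section \ref{sec4}. The law of the right-hand side in (iii) can also be read from the edge particle systems of \cite{AOW,Sun}. What is new is that the same $N$ Brownian motions give all the eigenvalues.

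Theorem \ref{proc} has other instances. Non-colliding Jacobi diffusions come from
\[
b_n(r)=(\gamma_1+N-n)\cot r-(\gamma_2+N-n)\tan r
\]
on $(0,\pi/2)$, with $\gamma_1,\gamma_2\ge1/2$. Also, any Lipschitz $C^1$ drift $b$ on $\dR$ is the last term of the Darboux chain $b_n=(-1)^{N-n}b$.

One feature of the classical theory is missing. There, the sum of the $k$ largest eigenvalues is a maximum over $k$ disjoint paths \cite{Dou}. We obtain such a formula only for $k=1$, and describe the other eigenvalues by an algorithm. We do not know whether a variational formula exists for them.

\section{Proofs}\label{sec4}

\begin{proof}[Proof of Theorem \ref{rsk}]
Let $u$ be a cell of colour $c$. Let $S$ consist of $u$ and the cells which follow it in lexicographic order, and let $S'=S\setminus\{u\}$. For each colour $c'$, set
\[
w^S_{c'}=w_{c'}\prod_{v\notin S,\ c(v)\sim c'}W_v\prod_{v\notin S,\ c(v)=c'}W_v^{-2}.
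\]
Let $\mu_S$ be the measure with density $\prod_{v\in S}w^S_{c(v)}(z_v)$ on the arrays indexed by $S$. We proceed by induction from $S=D$. Assume that the clocks of the cells outside $S$ are finite, so that the $w^S_{c'}$ are positive and continuous, and that $\mu_S$ is a finite measure.

Write $W=W_u$. Cells with equal or adjacent colours are comparable, so \eqref{clock} says that $W(t)=\int_t^\om w^S_c$. When we pass from $S$ to $S'$, the weight of colour $c$ is divided by $W^2$, the weights of adjacent colours are multiplied by $W$, and the others are unchanged.

Let $u=v_0<v_1<\dots<v_d$ be the cells of $S$ with colour $c$. The cells of $S$ with an adjacent colour fall into groups $A_1,\dots,A_{d+1}$, as follows. For $i\le d$, the group $A_i$ consists of the two such cells lying between $v_{i-1}$ and $v_i$. These are $v_{i-1}+(1,0)$ and $v_{i-1}+(0,1)$, except when $v_{i-1}=(j,j)$ in a triangle, in which case they are $(j+1,j)$ and $(j+2,j+1)$. The group $A_{d+1}$ consists of those lying after $v_d$. It is empty if $c=c(u_*)$, and is a single cell otherwise.

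Fix all the entries whose colour is not $c$. Let $\ell_i$ and $m_i$ be the largest and the smallest entry in $A_i$, with $\ell_{d+1}=s$ if $A_{d+1}$ is empty. The constraints on the remaining entries are exactly
\begin{equation}\label{constr}
\ell_1<z_{v_0}<\om,\qquad \ell_{i+1}<z_{v_i}<m_i\quad(1\le i\le d),
\end{equation}
and these bounds are the numbers $z^\pm_{v_i}$ of the algorithm. (In the exceptional case above, the cell $(j+1,j+1)$ forces $z_{j+1,j}>z_{j+2,j+1}$.) Arrays on $S'$ obey the same constraints, without the one on $z_{v_0}$.

Since $\mu_S$ is finite, Fubini's theorem shows that $w^S_c$ is integrable near $\om$. So $W$ is finite on $J$. If $A_{d+1}$ is empty, then $z_{v_d}$ ranges down to $s$, and $W(s)<\infty$ for the same reason.

We now change variables in \eqref{constr}. The relation $W(z_{v_0})=e^{-E}W(\ell_1)$ is a bijection between $z_{v_0}\in(\ell_1,\om)$ and $E\in(0,\infty)$, under which
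\[
w^S_c(z_{v_0})\,dz_{v_0}=W(\ell_1)\,e^{-E}dE .
\]
For $i\ge1$, the relation $W(z_{v_i})W(\hat z_{v_i})=W(\ell_{i+1})W(m_i)$ is a decreasing involution of $(\ell_{i+1},m_i)$, under which
\[
w^S_c(z_{v_i})\,|dz_{v_i}|=W(\ell_{i+1})W(m_i)\,\frac{w^S_c(\hat z_{v_i})}{W(\hat z_{v_i})^2}\,|d\hat z_{v_i}| .
\]
The factors in front multiply to
\[
W(\ell_{d+1})\prod_{i=1}^dW(\ell_i)W(m_i)=\gamma_u\prod_{v\in A_1\cup\dots\cup A_{d+1}}W(z_v),
\]
where $\gamma_u=W(s)$ if $c=c(u_*)$ and $\gamma_u=1$ otherwise. So each entry with an adjacent colour gains one factor $W$, and each remaining entry of colour $c$ gains $W^{-2}$. These are the weights $w^{S'}$.

We have shown that the insertion of $u$ is a bijection from pairs (positive number, array on $S'$) to arrays on $S$, and that it sends $\gamma_u\,e^{-E}dE\otimes\mu_{S'}$ to $\mu_S$. In particular $\mu_{S'}$ is finite, and the induction continues until $S'$ is empty. This proves (i) and (ii).

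For (iii), note that an entry is altered only when a smaller cell of the same colour is inserted. If $v$ is $u+(1,0)$ or $u+(0,1)$, every cell smaller than $v$ and of its colour is smaller than $u$, hence is inserted after $u$. So when $u$ is inserted, these two entries still have the values they were given at their own insertion. Comparing \eqref{new} with \eqref{growth}, we see by induction that every cell $u$ is inserted with the value $G_u$. The smallest cell of a colour is never altered afterwards.
\end{proof}

We now prepare the proof of Theorem \ref{proc}. All paths are defined on $[0,T]$. Let $\sP$ be Wiener measure for paths started from $0$, and let $\sW$ be the $\sigma$-finite law of Brownian motion with Lebesgue initial distribution. The measure $\sW$ is invariant under time reversal and under change of sign. For $b\in C^1(J)$ with primitive $U$, put
\[
\sW^\pm(df)=\II_{f([0,T])\subset J}\,\exp\Big(-\int_0^Tv_b^\pm(f(\tau))\,d\tau\Big)\sW(df).
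\]

A \emph{triple} $(x,\rho,L)$ consists of continuous paths $x\le\rho$ in $J$ and of a continuous non-decreasing $L$ which starts from $0$ and increases only when $x=\rho$. It defines $y$ and $\tilde y$ by \eqref{step}. We call $(x,\rho(0),y)$ its \emph{input} and $(\rho,x(T),\tilde y)$ its \emph{output}. A triple is determined by its input. Consider the involution
\[
x^*(t)=-\rho(T-t),\qquad \rho^*(t)=-x(T-t),\qquad L^*(t)=L(T)-L(T-t),
\]
and the drift $b^*(r)=b(-r)$ on $-J$. By \eqref{step}, the input of $(x^*,\rho^*,L^*)$ for the drift $b^*$ is
\begin{equation}\label{star}
\big(-\rho(T-\cdot),\ -x(T),\ \tilde y(T)-\tilde y(T-\cdot)\big).
\end{equation}
So a triple is also determined by its output: one solves a reflected equation for $x$ backwards in time.

\begin{lem}\label{burke}
The map from inputs to outputs sends the measure
\begin{equation}\label{in}
\sW^-(dx)\ e^{U(a)-U(x(0))}\II_{a>x(0)}\,da\ \sP(dy),\qquad a=\rho(0),
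\end{equation}
restricted to the inputs of triples, to the measure
\begin{equation}\label{out}
\sW^+(d\rho)\ e^{U(\rho(T))-U(\xi)}\II_{\xi<\rho(T)}\,d\xi\ \sP(d\tilde y),\qquad \xi=x(T),
\end{equation}
restricted to the outputs of triples.
\end{lem}

\begin{proof}
Let $m_b$ be the measure on triples induced by \eqref{in}. The drift $b^*$ has the primitive $U^*(r)=-U(-r)$, and $v^\pm_{b^*}(r)=v^\mp_b(-r)$. In view of \eqref{star}, the lemma is therefore equivalent to the statement that the involution sends $m_b$ to $m_{b^*}$.

Suppose first that $b=0$ and $J=\dR$. Set $g=\rho-x$ and $\Sigma=y+x-x(0)$. Under $m_0$, the objects $x(0)$, $g$ and $\Sigma$ are independent, and they determine the triple. The first has Lebesgue distribution, and the third is a Brownian motion of variance $2$. The second is a reflecting Brownian motion with Lebesgue initial distribution on $(0,\infty)$, so it is reversible. The process $L$ is its local time at $0$, a functional of $g$ which commutes with time reversal. The involution acts by
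\[
g^*=g(T-\cdot),\qquad \Sigma^*=\Sigma(T)-\Sigma(T-\cdot),\qquad x^*(0)=-x(0)+\text{a function of }(g,\Sigma).
\]
Hence it preserves $m_0$.

For general $b$, fix $x$ and $a$, and put $\hat y=\rho-a-L$. We apply Girsanov's theorem, localised to compact subintervals of $J$. On the event that $\rho$ stays in $J$, the law of $(\rho,L)$ for the drift $b$ has the density
\[
\exp\Big(\int_0^Tb(\rho)\,d\hat y-\frac12\int_0^Tb(\rho)^2\,d\tau\Big)
\]
with respect to its law for the drift $0$. By It\^o's formula,
\[
\int_0^Tb(\rho)\,d\hat y=U(\rho(T))-U(a)-\frac12\int_0^Tb'(\rho)\,d\tau-\int_0^Tb(\rho)\,dL .
\]
So $m_b$ is absolutely continuous with respect to $m_0$. Its density vanishes unless both paths stay in $J$, and then equals
\[
\exp\Big(U(\rho(T))-U(x(0))-\int_0^Tv_b^+(\rho)\,d\tau-\int_0^Tv_b^-(x)\,d\tau-\int_0^Tb(\rho)\,dL\Big).
\]
Replace $(b,x,\rho,L)$ by $(b^*,x^*,\rho^*,L^*)$ in this expression. The first two terms are exchanged, and so are the next two. The last integral becomes $\int b(x)\,dL$, which equals $\int b(\rho)\,dL$ because $L$ increases only when $x=\rho$. The density is thus unchanged, and the lemma follows from the case $b=0$.
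\end{proof}

\begin{proof}[Proof of Theorem \ref{proc}]
We study the construction of row $n\ge2$ from row $n-1$. Write $b=b_n$, $x=\rho^{n-1}$, $\rho=\rho^n$, $a=\rho(0)$ and $\xi=x(T)$. Let $L_k$ be the reflection term in the $k$-th step, and $L_n=0$. Consider the measures
\begin{align*}
\mu_{\rm in}&=\prod_{k=1}^{n-1}\sW^-(dx_k)\,\II_{a_k>x_k(0)}\cdot K_n(a,x(0))\,da\ \sP(dy_1),\\
\mu_{\rm out}&=\prod_{k=1}^{n}\sW^+(d\rho_k)\cdot K_n(\rho(T),\xi)\prod_{k=1}^{n-1}\II_{\xi_k<\rho_k(T)}\,d\xi .
\end{align*}
The $k$-th step replaces $(x_k,a_k,y_k)$ by $(\rho_k,\xi_k,y_{k+1})$, and Lemma \ref{burke} applies to it. The last equation in \eqref{insert} replaces $(a_n,y_n)$ by $\rho_n$. By Girsanov's theorem, it sends $e^{U_n(a_n)}da_n\,\sP(dy_n)$ to $e^{U_n(\rho_n(T))}\sW^+(d\rho_n)$. The composition of these $n$ maps is therefore a bijection from the data for which all the equations are solvable in $J$ to the data for which all the backward equations are. On these sets it sends $\mu_{\rm in}$ to $\mu_{\rm out}$.

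Let $\Omega_{\rm in}$ be the set where $x$ is strictly ordered on $[0,T]$ and $x(0)\prec a$. Let $\Omega_{\rm out}$ be the set where $\rho$ is strictly ordered on $[0,T]$ and $\xi\prec\rho(T)$. We claim that, up to null sets, the bijection maps $\Omega_{\rm in}$ onto $\Omega_{\rm out}$. The key point is that $x_k$ and $\rho_{k+1}$ are both driven by $y_{k+1}$, so that the gap $g_k=x_k-\rho_{k+1}$ satisfies
\begin{equation}\label{gap}
dg_k=\big(b(x_k)-b(\rho_{k+1})\big)\,dt+dL_k-dL_{k+1}.
\end{equation}

Start in $\Omega_{\rm in}$ and solve the equations in the order $k=1,\dots,n$. Suppose that $g_k$ has a first zero $\tau$. If $k+1<n$, then $\rho_{k+1}(\tau)=x_k(\tau)>x_{k+1}(\tau)$. So in all cases $L_{k+1}$ is constant near $\tau$. By \eqref{gap}, $dg_k\ge-Cg_k\,dt$ just before $\tau$, which prevents $g_k$ from vanishing. Hence
\begin{equation}\label{inter}
\rho_k\ge x_k>\rho_{k+1}.
\end{equation}
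This keeps $\rho_2,\dots,\rho_{n-1}$ in $J$. The path $\rho_1$ stays above $x_1$, and above $\max x_1$ it is a diffusion with drift $b$, so it does not leave $J$ either. After $n-1$ applications of Lemma \ref{burke}, the image measure is dominated by a product measure in which $(a_n,y_n)$ has distribution $e^{U_n(a_n)}da_n\,\sP(dy_n)$. So $\rho_n$ also stays in $J$, almost everywhere. By \eqref{inter}, almost every point of $\Omega_{\rm in}$ is mapped into $\Omega_{\rm out}$.

Conversely, start in $\Omega_{\rm out}$. Read $y_n$ from $\rho_n$, and solve backwards for $x_{n-1},\dots,x_1$ in turn. Suppose that $g_k$ has a last zero $\tau<T$. Then $x_k(\tau)=\rho_{k+1}(\tau)<\rho_k(\tau)$, so $L_k$ is constant near $\tau$. By \eqref{gap}, $dg_k\le Cg_k\,dt$ just after $\tau$. Together with $g_k(\tau)=0$, this contradicts the positivity of $g_k$ after $\tau$. So \eqref{inter} holds again. Thus every $x_k$ stays in $J$, and almost every point of $\Omega_{\rm out}$ comes from $\Omega_{\rm in}$. The claim is proved.

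Now multiply both measures by $e^{\theta_nT}\psi_{n-1}(\xi)$, which is a function of the input as well as of the output. By \eqref{chain} and \eqref{Q}, and since $\theta_n=\theta_{n-1}+(n-1)\kappa_n$, the restriction of $\mu_{\rm in}$ to $\Omega_{\rm in}$ becomes
\[
\psi_n(a)\,da\ \Lambda_n(a,dx(0))\ \sQ^{n-1}_{x(0)}(dx)\ \sP(dy_1),
\]
and the restriction of $\mu_{\rm out}$ to $\Omega_{\rm out}$ becomes
\[
\psi_n(a)\,da\ \sQ^n_a(d\rho)\ \Lambda_n(\rho(T),d\xi).
\]
The variable $a$ is common to both sides, so $\psi_n(a)\,da$ may be replaced by any probability density.

We conclude by induction on $N$. For $N=1$, $\sQ^1$ is the law of the diffusion with drift $b_1$. For $N\geq2$, the initial value of row $N-1$ has a density. Given this value, the first $N-1$ rows are independent of $(\rho^N(0),B_N)$. By the induction hypothesis, the input of row $N$ therefore has the law displayed above, with $n=N$. This gives existence, interlacing, (i), and the conditional law of $\rho^{N-1}(T)$. Given the path $\rho^{N-1}$, the lower rows are independent of $(\rho^N(0),B_N)$, and hence of $\rho^N$. So the rest of (ii) follows from the induction hypothesis. Finally, the backward equations recover $\rho^{N-1}$ and $B_N$ from $\rho^N$ and $\rho^{N-1}(T)$. Repeating this gives (iii).
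\end{proof}

\begin{proof}[Proof of Theorem \ref{lag}]
Here each drift $b$ is decreasing. Let $(\rho,x,y)$ and $(\bar\rho,\bar x,\bar y)$ be two solutions of the first line of \eqref{step}, possibly started from $0$. In the uniform norm on $[0,T]$,
\begin{equation}\label{stab}
\|\rho-\bar\rho\|\le\delta+2\|y-\bar y\|,\qquad\text{where }\delta=|\rho(0)-\bar\rho(0)|+\|x-\bar x\| .
\end{equation}
Indeed, on an interval where $\rho>\bar\rho+\delta$ we have $\rho>x$, so $L$ is constant, and $b(\rho)\le b(\bar\rho)$. Over such an interval, $\rho-\bar\rho$ increases by no more than $y-\bar y$ does. The other sign is symmetric. The same bound holds for the equation without reflection. Applied to the successive equations of \eqref{insert}, it proves uniqueness.

For existence, let $R$ be the square root of the non-colliding system started from $0$. Independently of the $B_n$, draw a pattern whose top row is distributed as $R(1)$ and whose lower rows are given by the kernels $\Lambda_n$. Let $\rho^{n,\eps}_k$ be the solution started from $\sqrt\eps$ times this pattern. The kernels commute with scaling, so Theorem \ref{proc} applies, and $\rho^{N,\eps}$ has the law of $R(\eps+\cdot)$. By interlacing, all the coordinates are at least $\rho^{N,\eps}_N$. Since $d\ge2$, \eqref{entr} gives $\dE\,R_N(1)^{-3/2}<\infty$. By scaling,
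\begin{equation}\label{ui}
\sup_\eps\ \dE\int_0^T\rho^{n,\eps}_k(t)^{-3/2}\,dt\le C\int_0^Tt^{-3/4}\,dt<\infty .
\end{equation}

We go through the equations in order and show that all their terms converge uniformly, in probability, as $\eps\to0$. Suppose that $x^\eps$, $\int_0^\cdot d\tau/x^\eps$ and $y^\eps$ converge. By \eqref{stab}, $\rho^\eps$ converges to some $\rho$. By \eqref{ui} and Fatou's lemma, $\rho$ is positive almost everywhere. The uniform integrability given by \eqref{ui} then shows that $1/\rho^\eps\to1/\rho$ in $L^1$, jointly in time and chance. It follows from \eqref{step} that $L^\eps$ and $\tilde y^\eps$ converge too. The same argument applies to the equations without reflection.

The conditions on $L$ are preserved by uniform limits, so the limit solves \eqref{insert} from $0$. Its top row has the law of $R$, which proves (i). All its coordinates are at least $\rho^N_N$, hence positive for $t>0$. The conditional law in (ii) passes to the limit, because the kernels $\Lambda_n$ are weakly continuous on strictly ordered points. For every $\eta>0$, the backward equations on $[\eta,T]$ determine the increments of the $B_n$ on that interval. This completes (ii).

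For (iii), note first that almost surely $\Phi^n_{\tau,t}(r)$ is defined for all $\tau\le t$ and $r>0$, and is increasing in $r$. Indeed, solutions cannot cross, and each of them soon lies above a solution started from a rational time and position, which never reaches $0$. The starting value $r=0$ is needed only at time $0$. As $b_n$ is decreasing and $L$ is non-decreasing, comparison gives
\[
\rho^n_1(t)\ge\Phi^n_{\tau,t}\big(\rho^n_1(\tau)\big)\ge\Phi^n_{\tau,t}\big(\rho^{n-1}_1(\tau)\big),\qquad 0\le\tau\le t .
\]
Equality holds when $\tau$ is the last time up to $t$ at which $\rho^n_1=\rho^{n-1}_1$. Such a time exists because both paths start from $0$. Thus $\rho^n_1(t)=\max_{\tau\le t}\Phi^n_{\tau,t}(\rho^{n-1}_1(\tau))$, and induction on $n$ gives the formula.
\end{proof}

\end{document}
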